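# Fixed-order scheduling with temperature windows: an exact approach to minimise the energy consumption of a first-order furnace

Claude

*Autonomous unpublished manuscript*

**Abstract.** Benedikt et al. (2021) minimise the energy consumption of a furnace whose tasks have release times, deadlines, a fixed order and one common operating temperature. We ask what happens when each task has its own temperature window, inside which the temperature may vary during processing. Tasks can then run on residual heat. The energy is no longer a concave function of the start times, and block-form schedules are no longer dominant. We show that a block structure survives in the temperature profile, although the tasks themselves may be spread out. This gives an exact algorithm for $n$ tasks that takes $\mathcal O(n^3)$ steps, the bound of Benedikt et al. for a single temperature. A step is an operation on real numbers or an evaluation of one of four functions describing the furnace. The result holds for a class of first-order models whose dynamics do not depend on the load, including the bilinear and the radiative model. In contrast, if each task must be held at a constant set-point chosen from its window, the problem is $\mathcal{NP}$-hard for every fixed bilinear or radiative furnace of this class with rational parameters.

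## 1. Introduction

A furnace loses heat whenever it is hot, so its energy consumption depends both on when the tasks are processed and on how the heater is controlled. Benedikt et al. (2021) separated these two decisions. In their problem, all tasks need the same temperature, and every idle period therefore begins and ends in the same state. Optimal control determines a concave *idle energy function*, and the scheduler minimises the sum of its values over the idle periods.

In that model, a task has a window in time but only a point in temperature. We ask whether the problem stays tractable when the temperature is given a window too. This is the natural setting for a furnace shared by different treatments, each of which tolerates a range of temperatures.

The separation of control and scheduling then breaks down. A cool task may be processed for free while the furnace cools after a hot task, or while it heats up for the next one. Upper limits force delays between tasks that need not be adjacent. Moreover, the best start time of an isolated task may lie strictly inside its time window. We show that the joint problem can nevertheless be solved exactly, without discretising either time or temperature.

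### 1.1. Related work

Idle energy minimisation in production is usually studied with a few machine modes, following Mouzon et al. (2007). For a fixed order and time-varying prices, Aghelinejad et al. (2019) give a dynamic programme whose size depends on the scheduling horizon. Gerards and Kuper (2013) use concave idle energy functions and shortest paths for tasks with disjoint time windows.

The closest work is that of Benedikt et al. (2021). They solve the fixed-order problem with arbitrary time windows in $\mathcal O(n^3)$ steps and prove that a bilinear furnace has a concave idle energy function. They also remark that their control law extends to an idle period with different initial and final temperatures, but their scheduling problem has a single temperature. So does the parallel-machine model of Benedikt, Šůcha and Hanzálek (2020).

Task-dependent furnace temperatures appear in the sequencing problem of Gilmore and Gomory (1964). There, the initial and final temperatures of each task are prescribed, and there are no time windows. In processor scheduling, exact algorithms are known for power-down (Baptiste et al., 2007), for speed scaling with power-down and agreeable deadlines (Bampis et al., 2012), and for aligned jobs under bounded acceleration (Wu et al., 2011). Those jobs require an amount of work, whereas ours restrict the state of the machine throughout a fixed duration. In the thermal models of Chrobak et al. (2008) and Lambers et al. (2023), heat is a by-product of processing that must stay below a threshold. To our knowledge, the problem considered here has not been studied.

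We borrow several ideas. Shifting blocks under a concave cost, supports and the energy graph come from Gerards and Kuper (2013) and Benedikt et al. (2021). The envelope in Section 3 is a version of the least Lipschitz extension (McShane, 1934). Propagating minimal time lags by longest paths is standard (Bartusch et al., 1988).

### 1.2. Contributions and outline

For the furnace model and the fixed order specified in Section 2, our contributions are as follows.

1. We describe the feasible start times and their optimal control (Theorem 3.1). An example shows that concavity and the block form both fail.
2. We show that all fastest executions of a range of tasks have the same optimal temperature profile, up to translation (Lemma 4.3).
3. We prove that some optimal solution is assembled from such profiles, each in one of two positions (Theorem 4.9).
4. We obtain an exact algorithm that takes $\mathcal O(n^3)$ unit-cost steps (Theorem 4.12).
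5. We prove that requiring constant set-points makes the problem $\mathcal{NP}$-hard for every fixed furnace described by rational functions and rational parameters (Theorem 5.1).

Section 3 treats the control, Section 4 the scheduling algorithm and Section 5 the constant set-points. Section 6 compares the results with existing approaches, and Section 7 concludes.

## 2. Problem statement

Let $x(t)\in[0,\bar x]$ be the furnace temperature above ambient, and let $u(t)\in[0,\bar u]$ be the input power. We consider the first-order model

$$\dot x=g(x)\,\big(u-h(x)\big),\tag{1}$$

where $g,h\in C^1[0,\bar x]$, $g>0$, $h'>0$, $h(0)=0$ and $h(\bar x)<\bar u$. Thus $h(x)$ is the power needed to hold temperature $x$. The same equation applies whether the furnace is loaded or empty.

Both models discussed by Benedikt et al. (2021) have this form.

- The bilinear model has $g(x)=\beta-\rho x$ and $h(x)=\alpha x/(\beta-\rho x)$.
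- The radiative model has $g=1/C_f$ and $h(x)=x/R+\kappa\big((x+T_e)^4-T_e^4\big)$.

A *control* is a measurable function $u$ with bounded support. Its *trajectory* is the solution of (1) that is zero before this support. Heating may begin as early as needed.

The tasks are $1,\dots,n$. Task $j$ has a release time $r_j$, a deadline $\tilde d_j$, a processing time $p_j>0$ and a *temperature window* $[\theta_j,\bar\theta_j]\subseteq(0,\bar x]$. We denote its start time by $s_j$ and write $C_j=s_j+p_j$. The start times and the control must satisfy the following constraints.

- **(C1)** $r_j\le s_j$ and $C_j\le\tilde d_j$ for all $j$.
- **(C2)** $C_j\le s_{j+1}$ for all $j<n$.
- **(C3)** $\theta_j\le x(t)\le\bar\theta_j$ for all $j$ and all $t\in[s_j,C_j]$.

The objective is to minimise the energy $J=\int u(t)\,dt$. We denote the optimum by $J^*$.

In complexity bounds, a *step* is an arithmetic operation or comparison on real numbers, or an evaluation of $h$ or of one of the functions $H,K,E$ defined next. The bound of Benedikt et al. likewise treats the evaluation of $E$ as an elementary operation.

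## 3. Furnace dynamics: energy function and optimal control

### 3.1. The idle energy function

Define

$$H(y)=\int_y^{\bar x}\frac{dz}{g(z)(\bar u-h(z))},\qquad K(y)=\int_y^{\bar x}\frac{dz}{g(z)h(z)},\qquad \tau=H+K .$$

Here $H(y)$ is the time needed to heat from $y$ to $\bar x$ at full power, and $K(y)$ is the time needed to cool from $\bar x$ to $y$. Both functions are strictly decreasing, with $H(0)<\infty$ and $K(0+)=\infty$. Along any trajectory,

$$t+H(x(t))\quad\text{and}\quad t-K(x(t))\quad\text{are non-decreasing},\tag{2}$$

the latter wherever $x>0$. Indeed, their derivatives are $(\bar u-u)/(\bar u-h)$ and $u/h$.

We have $u=\dot x/g(x)+h(x)$, and a trajectory tends to zero in both directions of time. Its energy is therefore

$$J=\int h(x(t))\,dt=\int_0^{\bar x}\big|\{t:x(t)\ge y\}\big|\,dh(y).\tag{3}$$

The same identity holds on any time interval with equal initial and final temperatures.

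Consider an idle period of length $t$ that starts and ends at $\bar x$. By (2), the temperature is at least $y$ within $K(y)$ time units of its start and within $H(y)$ time units of its end. The trajectory that first cools freely and then heats at full power is at least $y$ at exactly these times. It is therefore pointwise least, and its lowest temperature is $\tau^{-1}(t)$. Hence the idle energy function satisfies

$$E(t)=\int_0^{\bar x}\min\{t,\tau(y)\}\,dh(y),\qquad E'(t)=h\big(\tau^{-1}(t)\big).\tag{4}$$

In particular, $E$ is concave. Fubini's theorem gives $E(\infty)=\bar uH(0)$.

For $z\in\mathbb R$ and $y\in(0,\bar x]$, we will also need

$$\Phi(z,y):=\int_0^y(\tau-z)^+\,dh=E(\infty)-E(t)+(t-z)h(y),\qquad t=\max\{z,\tau(y)\}.\tag{5}$$

To check the equality, note that $(\tau-z)^+=(\tau-t)^++t-z$ on $(0,y]$, while $(\tau-t)^+=0$ above $y$. Thus $\Phi$ can be evaluated in $\mathcal O(1)$ steps.

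### 3.2. Minimum-energy control for given start times

The *tent* $\Lambda_j$ of task $j$ is the trajectory that heats at full power so as to reach $\theta_j$ at time $s_j$, holds $\theta_j$ until $C_j$, and then cools freely. Put

$$a_j=s_j+H(\theta_j),\qquad b_j=C_j-K(\theta_j).$$

These two numbers locate the heating and the cooling side of the tent:

$$I_j(y):=\{t:\Lambda_j(t)\ge y\}=[\,a_j-H(y),\ b_j+K(y)\,],\qquad 0<y\le\theta_j .\tag{6}$$

By (2), *every trajectory that is at least $\theta_j$ on $[s_j,C_j]$ is at least $\Lambda_j$ everywhere.* We call this the minimality of tents.

For $i<j$, define the time lag

$$\delta_{ij}=p_i+\max\{0,\ K(\bar\theta_j)-K(\theta_i),\ H(\bar\theta_i)-H(\theta_j)\}.$$

The inequality $s_j-s_i\ge\delta_{ij}$ is equivalent to the three conditions

$$C_i\le s_j,\qquad b_i\le s_j-K(\bar\theta_j),\qquad a_j\ge C_i+H(\bar\theta_i).\tag{7}$$

Given the first, the second says that $\Lambda_i\le\bar\theta_j$ during task $j$, and the third says that $\Lambda_j\le\bar\theta_i$ during task $i$.

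A *range* $[l,m]$ is a set of consecutive tasks. A vector of start times on a range is *consistent* if $s_j-s_i\ge\delta_{ij}$ for all $i<j$ in the range.

**Theorem 3.1.** *A vector of start times satisfying (C2) admits a control satisfying (C3) if and only if it is consistent. In that case, the envelope $x_s=\max_j\Lambda_j$ is the pointwise least trajectory satisfying (C3), and it minimises the energy.*

*Proof.* The maximum of finitely many trajectories is a trajectory, because almost everywhere its derivative equals that of a trajectory attaining the maximum. The envelope meets all lower limits. By the minimality of tents, it lies below every other trajectory that does so. Hence (C3) can be met if and only if the envelope meets the upper limits, which is condition (7). Optimality follows from (3). ∎

Let $D_{ij}$ be the length of a longest path from $i$ to $j$ in the acyclic graph with arc lengths $\delta$, and put $D_{ii}=0$. Then $D_{ij}+D_{jk}\le D_{ik}$, and consistent vectors satisfy $s_j-s_i\ge D_{ij}$. The componentwise maximum and minimum of two consistent vectors are consistent.

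We propagate the release times and define the latest start times by

$$r_j:=\max_{i\le j}(r_i+D_{ij}),\qquad e_j:=\min_{k\ge j}(\tilde d_k-p_k-D_{jk}).$$

Both $r$ and $e$ are consistent. The feasible vectors of start times, which we call *schedules*, are exactly the consistent vectors with $r\le s\le e$. The instance is thus feasible if and only if $r\le e$, which we assume from now on. An optimal schedule exists, since the set of schedules is compact and the energy is continuous by (3) and (6).

**Explanatory example.** Let $\dot x=u-x$, $\bar u=2$ and $\bar x=1$. Then $K(y)=-\ln y$ and $E'(t)=2/(1+\mathrm e^t)$. Consider three tasks of unit length.

| $j$ | 1 | 2 | 3 |
|---|---|---|---|
| $[r_j,\tilde d_j]$ | $[0,1]$ | $[7,10]$ | $[10,11]$ |
| $[\theta_j,\bar\theta_j]$ | $\{1\}$ | $\{1\}$ | $[\mathrm e^{-2},1]$ |

Only $s_2\in[7,9]$ is free. After task 2, the furnace cools to $\mathrm e^{-2}$ at time $s_2+3$. If this happens before time 11, it must hold that temperature until then. Up to a constant, the energy is

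$$E(s_2-1)+\mathrm e^{-2}(8-s_2)^+ .$$

Since $0<E'(s_2-1)<\mathrm e^{-2}$, the unique optimum is $s_2=8$. The energy is therefore not concave. Moreover, task 2 has idle time on both sides and touches neither end of its time window. Hence no optimal schedule has the block form of Benedikt et al. (2021).

## 4. Scheduling algorithm and complexity analysis

We first single out the tasks that shape the envelope and group them into blocks. We then show that two positions of each block suffice, and choose among them by a shortest path computation.

### 4.1. Definitions

**Definition 4.1 (Leader).** Consider start times on a range that satisfy (C2). Task $i$ *carries* task $j\ne i$ if $\Lambda_i\ge\Lambda_j$. A task carried by no other task is a *leader*.

By the minimality of tents, $i$ carries $j$ exactly when $\Lambda_i\ge\theta_j$ during task $j$. This implies $\theta_i>\theta_j$. For $i<j$, it also gives

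$$i\text{ carries }j\iff b_j\le b_i,\qquad j\text{ carries }i\iff a_j\le a_i.\tag{8}$$

Carrying is a strict partial order, so the following properties hold.

- **(L1)** Every non-leader is carried by a leader. The envelope is the maximum of the tents of the leaders.
- **(L2)** Both $a$ and $b$ strictly increase along the leaders. Hence every non-leader is carried by the nearest leader before it or by the nearest leader after it.
- **(L3)** The first leader has the smallest $a$ in the range, and the last leader has the largest $b$.

**Definition 4.2 (Compact vector).** A consistent vector on $[l,m]$ is *compact* if $s_m-s_l=D_{lm}$.

For example, $s_j=t+D_{lj}$ is compact. There may be many compact vectors with the same $s_l$, because tasks can have slack during a forced change of temperature. This freedom never affects the envelope.

**Lemma 4.3.** *All compact vectors on $[l,m]$ with $s_l=t$ have the same leaders at the same start times. Any two of these leaders $v<v'$ satisfy $s_{v'}-s_v=D_{vv'}$.*

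*Proof.* Fix a longest path from $l$ to $m$. In a compact vector, every arc of this path is tight. The start times on the path are thus determined by $t$, and they differ by the corresponding values of $D$.

Let $j$ be a task off the path, and let $(i,k)$ be the arc of the path with $i<j<k$. Since $p_j>0$, we have $C_i<s_k$. Hence the second or the third condition in (7) is tight for $(i,k)$.

- In the first case, $b_j\le s_k-K(\bar\theta_k)=b_i$, so $i$ carries $j$.
- In the second case, $a_j\ge C_i+H(\bar\theta_i)=a_k$, so $k$ carries $j$.

By transitivity, the leaders are precisely the tasks on the path that are not carried by another task on the path. ∎

**Definition 4.4 (Heat block).** The *heat block* $B=(l,m,t)$ consists of the range $[l,m]$ together with the leaders and their start times given by Lemma 4.3. Let $i$ and $k$ be its first and last leader. The block is *admissible* if

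$$b_k\ge\max_{l\le j\le m}\big(r_j+p_j-K(\theta_j)\big),\qquad a_i\le\min_{l\le j\le m}\big(e_j+H(\theta_j)\big).\tag{9}$$

It is *supported* if, in addition, one of these inequalities is an equality.

A heat block does not prescribe the start times of its non-leaders. For a given range, the admissible values of $t$ form a closed bounded interval, possibly empty. The supported blocks correspond to its endpoints.

**Definition 4.5 (Plan).** Let $B$ and $B'$ be heat blocks on consecutive ranges. Let $k$ be the last leader of $B$, and let $i'$ be the first leader of $B'$. We write $B\preceq B'$ if

$$s_{i'}-s_k\ge D_{ki'},\qquad a_k\le a_{i'},\qquad b_k\le b_{i'}.\tag{10}$$

A *plan* is a sequence $B_1\preceq\dots\preceq B_M$ of admissible heat blocks whose ranges partition the tasks. Its leaders are those of its blocks, and its energy is that of the maximum of their tents. The plan is in *block form* if all its blocks are supported.

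### 4.2. Plans and schedules

The next two lemmas translate between plans and schedules.

**Lemma 4.6.** *For every plan there is a schedule in which the leaders of the plan have their planned start times, and every other task is carried by a leader of its own block. This schedule has the same energy as the plan.*

*Proof.* Take a block on $[l,m]$ with first leader $i$ and last leader $k$, and let $\sigma$ be one of its compact vectors. Conditions (9) give $\sigma_k\ge r_k$ and $\sigma_i\le e_i$. Since $\sigma_k-\sigma_i=D_{ik}$, we also have $\sigma_i\ge r_i$ and $\sigma_k\le e_k$. Define

$$s_j=\begin{cases}\min\{e_j,\ \sigma_i-D_{ji}\},& l\le j\le i,\\ \max\{r_j,\ \sigma_i+D_{ij}\},& i\le j\le k,\\ \max\{r_j,\ \sigma_k+D_{kj}\},& k\le j\le m.\end{cases}\tag{11}$$

The cases agree on $s_i=\sigma_i$ and $s_k=\sigma_k$. Each case defines a consistent vector on its own range. Also $r_j\le s_j\le e_j$, because $r$ and $e$ are consistent.

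*The non-leaders are carried.* On $[i,k]$, both $s$ and $\sigma$ are compact. By Lemma 4.3, they have the same leaders at the same times, and these leaders carry the other tasks of $[i,k]$. For $j>k$ we have $s_j\le\max\{r_j,\sigma_j\}$. Hence (9) and (L3) give $b_j\le b_k$, so $k$ carries $j$. Symmetrically, $i$ carries every $j<i$ in the block.

*The junctions are consistent.* Let $i'$ be the first leader of the next block, and let $k\le j\le m<j'\le i'$. By (11), the inequality $s_j+D_{jj'}\le s_{j'}$ follows from the four bounds

$$\begin{aligned}
r_j+D_{jj'}&\le r_{j'}\le e_{j'}, & r_j+D_{jj'}+D_{j'i'}&\le r_{i'}\le s_{i'},\\
s_k+D_{kj}+D_{jj'}&\le e_k+D_{kj'}\le e_{j'},\qquad & s_k+D_{kj}+D_{jj'}+D_{j'i'}&\le s_k+D_{ki'}\le s_{i'}.
\end{aligned}$$

Thus $s$ is consistent on $[k,i']$. In particular, (C2) holds throughout.

*The upper limits hold.* The envelope of $s$ is the maximum of the tents of the plan's leaders, along which $a$ and $b$ are non-decreasing. During task $j$, the highest tent of an earlier leader is therefore that of the nearest earlier leader. The same holds for later leaders. Each of these nearest leaders lies together with $j$ in one of the consistent ranges above, so its tent is at most $\bar\theta_j$ during task $j$. Hence the envelope satisfies (C3), and $s$ is a schedule by Theorem 3.1. ∎

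We call (11) the *realisation* of the plan. The lemma implies that every plan has energy at least $J^*$.

**Lemma 4.7.** *Let $s$ be a schedule. Let $[l,m]$ be a range containing a leader of $s$, and let $i$ and $k$ be the first and last such leader. Suppose that $s_k-s_i=D_{ik}$, and that every non-leader in the range is carried by a leader in the range. Then some admissible heat block on $[l,m]$ has exactly the leaders of $s$ in this range, at the same start times.*

*Proof.* Define $\sigma$ on $[l,m]$ by $\sigma_j=s_i-D_{ji}$ for $j<i$, by $\sigma_j=s_j$ for $i\le j\le k$, and by $\sigma_j=s_k+D_{kj}$ for $j>k$. This vector satisfies (C2).

For $j>k$, task $k$ carries $j$ in $s$. Since $\sigma_j\le s_j$, it still does so in $\sigma$. The case $j<i$ is symmetric. Hence $\sigma$ has the stated leaders, and its envelope lies below $x_s$.

The upper limits therefore hold for the unmoved tasks $i,\dots,k$. During a task $j>k$, the envelope of $\sigma$ equals $\Lambda_k$, which respects the upper limit because $D_{kj}\ge\delta_{kj}$. Again, the case $j<i$ is symmetric. So $\sigma$ is consistent. It is compact, since

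$$\sigma_m-\sigma_l=D_{li}+D_{ik}+D_{km}\le D_{lm}.$$

Finally, in $s$ we have $b_k\ge b_j$ and $a_i\le a_j$ for every $j$ in the range. Together with $r\le s\le e$, this gives (9). ∎

### 4.3. Dominance of block-form plans

We first express the energy of a plan by local terms. For leaders $v<v'<v''$, put

$$\begin{aligned}
P(v,v')&=\Phi\big(a_{v'}-b_v,\ \min\{\theta_v,\theta_{v'}\}\big),\\
Q(v,v',v'')&=\int_{\theta_{v'}<y\le\min\{\theta_v,\theta_{v''}\}}\big(\tau(y)-a_{v''}+b_v\big)^+\,dh(y).
\end{aligned}$$

Both quantities are non-negative and convex in the start times. The term $Q$ is either zero or a difference of two values of $\Phi$.

**Lemma 4.8.** *Let $v_1<\dots<v_N$ be the leaders of a sequence of heat blocks linked by $\preceq$. The maximum of their tents has energy*

$$\sum_{q=1}^{N}\Phi(a_{v_q}-b_{v_q},\theta_{v_q})-\sum_{q=1}^{N-1}P(v_q,v_{q+1})-\sum_{q=2}^{N-1}Q(v_{q-1},v_q,v_{q+1}).\tag{12}$$

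*In particular, among plans with given ranges, the energy is concave in the positions of the blocks.*

*Proof.* Fix a level $y$, and call a leader $v$ *active* if $\theta_v\ge y$. Both endpoints of $I_v(y)$ are non-decreasing along the active leaders. The measure of the union of these intervals is therefore the sum of their lengths minus the overlaps of consecutive ones. By (6), the length of $I_v(y)$ is $\tau(y)-a_v+b_v$. The overlap of consecutive active leaders $v<v'$ is $(\tau(y)-a_{v'}+b_v)^+$.

This overlap vanishes if two inactive leaders $w<w'$ lie between $v$ and $v'$, because then

$$b_v+K(y)<b_w+K(\theta_w)=C_w\le s_{w'}=a_{w'}-H(\theta_{w'})<a_{v'}-H(y).$$

Only pairs separated by at most one leader remain. Integrating over $y$ as in (3) gives (12). ∎

Thus concavity can fail only when the set of leaders changes. We control such changes by choosing an optimum with as few leaders as possible.

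**Theorem 4.9.** *Every feasible instance has a block-form plan of energy $J^*$ whose leaders are exactly the leaders of its realisation.*

*Proof.* Let $N$ be the least number of leaders in an optimal schedule. Call a plan *lean* if it has energy $J^*$ and $N$ leaders.

*Step 1: a lean plan exists.* Take an optimal schedule with $N$ leaders, and let $v<v'$ be consecutive leaders. By (L2), every task between them is carried by $v$ or by $v'$. Suppose that $v<j<j'<v'$, where $v$ does not carry $j$ and $v'$ does not carry $j'$. Then

$$\Lambda_v(C_j)<\theta_j\le\Lambda_{v'}(s_j)\le\Lambda_{v'}(s_{j'})<\theta_{j'}\le\Lambda_v(C_{j'})\le\Lambda_v(C_j),$$

a contradiction. So the tasks between $v$ and $v'$ split into an initial part carried by $v$ and a final part carried by $v'$. The first leader carries all tasks before it, and the last leader carries all tasks after it.

We obtain a partition into $N$ ranges, each with one leader that carries the rest of the range. Lemma 4.7 turns these ranges into admissible heat blocks. They satisfy (10) by consistency and (L2).

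*Step 2: in a lean plan with the fewest blocks, all inequalities (10) are strict.* Consider the realisation, which is an optimal schedule. By Lemma 4.6, its leaders are among the $N$ leaders of the plan. By the choice of $N$, the two sets coincide. Hence (L2) gives $a_k<a_{i'}$ and $b_k<b_{i'}$ at every junction.

Suppose that $s_{i'}-s_k=D_{ki'}$ at some junction. Let $i$ be the first leader of the earlier block, and let $k'$ be the last leader of the later block. Then

$$s_{k'}-s_i=D_{ik}+D_{ki'}+D_{i'k'}\le D_{ik'},$$

and equality holds by consistency. By Lemma 4.7, the two blocks can be replaced by one admissible block with the same leaders at the same times. The result is a lean plan with fewer blocks, a contradiction.

*Step 3: shifting.* Take a lean plan with the fewest blocks, and vary the position $t$ of one block. The values of $t$ for which the sequence remains a plan form a closed bounded interval. By Lemma 4.8, the energy is concave on this interval, so it equals $J^*$ at one of the endpoints.

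Move the block to that endpoint. The new plan is again lean with the fewest blocks. By Step 2, no inequality (10) is tight, so one of the inequalities (9) must be tight. The block is now supported. We repeat this for each block in turn. The statement about the leaders was shown in Step 2. ∎

**Explanatory example (continued).** The optimal plan consists of the blocks $(1,1,0)$ and $(2,3,8)$. The second block has the single leader 2 and is admissible for $t\in[8,9]$. At $t=8$, it is supported by the release time of task 3. Its compact vector would start task 3 at time 9, which is too early. The realisation moves task 3 down the cooling curve to time 10 at no cost.

### 4.4. Finding an energy-optimal plan

The terms $Q$ in (12) can couple three consecutive blocks. This happens when two hot blocks keep the furnace warm across a cooler block between them. We handle this case by a special kind of edge.

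The *energy graph* has one vertex for each supported heat block, a start vertex $v^s$ and an end vertex $v^e$. We write $J(B_1,\dots,B_M)$ for the energy (12) of a sequence of blocks. There are four kinds of edges.

1. An edge $(v^s,B)$ of cost $J(B)$, if the range of $B$ begins with task 1.
2. An edge $(B,v^e)$ of cost 0, if the range of $B$ ends with task $n$.
3. An edge $(B,B')$ of cost $J(B,B')-J(B)$, if $B\preceq B'$.
4. An edge $(B,B')$ of cost $J(B,V,B')-J(B)$, if exactly one task $v$ lies between the two ranges and $B\preceq V\preceq B'$ for some admissible block $V=(v,v,t)$. We take the least such $t$ and call $V$ the *bridge* of the edge.

**Lemma 4.10.** *The blocks and bridges along any path from $v^s$ to $v^e$ form a plan. The length of the path equals the energy of this plan plus $\sum Q(v^-,v,v^+)$. The sum is over those leaders $v$ that are the only leader of a vertex of the path and have both a preceding leader $v^-$ and a following leader $v^+$.*

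*Proof.* The first claim follows from the definition of the edges. A term of (12) that lies within one vertex is counted once, on the edge entering that vertex. Any other term that lies within the blocks of one edge is counted once, on that edge. The only remaining terms are the values $-Q(v^-,v,v^+)$ described in the statement, and they are not counted. ∎

In particular, every path has length at least the energy of its plan, and hence at least $J^*$.

**Lemma 4.11.** *Some path from $v^s$ to $v^e$ has length $J^*$.*

*Proof.* Take the plan from Theorem 4.9 and its realisation. Call a block *submerged* if it has a single leader $v$ and $Q(v^-,v,v^+)>0$. For such a block, there is a level $y$ with $\theta_v<y\le\min\{\theta_{v^-},\theta_{v^+}\}$ and

$$s_v<a_{v^+}-H(y)<b_{v^-}+K(y)<C_v .\tag{13}$$

The middle inequality follows from $Q>0$. The outer ones follow from $a_v\le a_{v^+}$, $b_{v^-}\le b_v$ and $y>\theta_v$. Since $\theta_v$ is smaller than the lower limits of both neighbouring leaders, no two submerged blocks are adjacent.

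By (13), $\Lambda_{v^-}\ge y$ on $[C_{v^-},s_v]$ and $\Lambda_{v^+}\ge y$ on $[C_v,s_{v^+}]$. Every other task $j$ of the submerged block is carried by $v$, so $\theta_j<\theta_v<y$. Thus $v^-$ carries the tasks of the block before $v$, and $v^+$ carries those after $v$.

For every submerged block, transfer these tasks to the neighbouring ranges. By Lemma 4.7, the enlarged ranges give admissible blocks with unchanged leaders and start times. These blocks remain supported, because a task that made (9) tight is still in the range. Each submerged block has now become an admissible block $(v,v,s_v)$ between two supported blocks. These two blocks are therefore joined by an edge of the fourth kind.

Move $v$ to the position of the bridge of this edge. By (13), the trajectory $\max\{\Lambda_{v^-},\Lambda_{v^+}\}$ exceeds $\theta_v$ on all of $[C_{v^-},s_{v^+}]$. By the minimality of tents, it lies above $\Lambda_v$ both before and after the move. The energy thus remains $J^*$.

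We have obtained a path whose vertices come from the non-submerged blocks. Every term of the sum in Lemma 4.10 was zero before the moves. Such a term could change only if one of its outer leaders was moved. In that case, the moved leader has a smaller lower limit than the middle leader, so the domain of integration in $Q$ is empty. Hence the sum is still zero. ∎

**Theorem 4.12.** *For every furnace of the form (1), the fixed-order problem (C1)–(C3) can be solved in $\mathcal O(n^3)$ steps, as defined in Section 2. The algorithm either reports infeasibility or returns optimal start times, whose optimal control is given by Theorem 3.1.*

*Proof.* The values $D$, $r$ and $e$ are computed in $\mathcal O(n^3)$ steps, and this decides feasibility. By Lemmas 4.10 and 4.11, a shortest path in the energy graph gives a plan of energy $J^*$. Formula (11) turns this plan into an optimal schedule. It remains to count the steps needed for the graph.

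There are at most $n(n+1)$ supported blocks. For each range, we take the compact vector $s_j=D_{lj}$ and find its leaders by (8), using prefix maxima of $b$ and suffix minima of $a$. This takes $\mathcal O(n)$ steps, as do the evaluations of (9) and $J(B)$.

An edge of the third or fourth kind is determined by three task indices and two choices of position, so there are $\mathcal O(n^3)$ edges. The existence of an edge, and the position of its bridge, depend on a constant number of linear inequalities. By (12), its cost equals $J(B')$ plus a constant number of terms, each evaluated by (5). Finally, the graph is acyclic, so a shortest path is found in time linear in its size. ∎

## 5. Constant set-points

Many processes require a steady temperature. In the *set-point variant*, we add the following constraint.

- **(C4)** The temperature is constant on each $[s_j,C_j]$.

The scheduler still chooses the constant from the window of the task. If all windows are single points, (C4) is automatic and Theorem 4.12 applies. In general, however, this restriction makes the problem hard.

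**Theorem 5.1.** *Fix a furnace of the form (1) in which $\bar u$ and $\bar x$ are rational, and $g$ and $h$ are rational functions with rational coefficients. For rational task data, it is $\mathcal{NP}$-hard to decide whether the set-point variant has a solution that consumes at most a given rational amount of energy from the start of the first task onwards. This holds even if all upper limits equal $\bar x$, the first and last task have fixed start times, and every other time window is the whole horizon.*

*Proof.* We reduce from PARTITION, which is $\mathcal{NP}$-complete (Karp, 1972). Given positive integers $c_1,\dots,c_N$ with even sum $2S$, it asks whether some subset has sum $S$. All constants in $\mathcal O(\cdot)$ below depend only on the furnace. We may assume that $NS$ exceeds any such constant, since smaller instances can be solved directly.

*Constants.* We have $\tau(\bar x)=0$, and $\tau'$ is a rational function with rational coefficients and $\tau'(\bar x)<0$. By (4), $E$ is analytic at zero. Its first three derivatives $E_1,E_2,E_3$ at zero are rational, and $E_2=h'(\bar x)/\tau'(\bar x)<0$. Fix a rational $q>0$ so small that

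$$\mu:=-\tfrac12(E_2+qE_3)>0 .$$

Put $\lambda=E_1+qE_2$, $\varepsilon=(NS)^{-4}$ and $\eta=\varepsilon S$.

*The instance.* There are $N+1$ hot tasks, each with length 1 and window $\{\bar x\}$. Between hot tasks $j$ and $j+1$ we place one cool task with length $q_j$ and window $[y_j,\bar x]$, where

$$q_j=q+\frac{\mu\varepsilon c_j}{E_2},\qquad y_j=\bar x+\frac{\varepsilon c_j+A\eta^2}{\tau'(\bar x)} .$$

Here $A$ is an integer depending only on the furnace. By Taylor's theorem, it can be chosen so that $\tau_j:=\tau(y_j)$ satisfies

$$\varepsilon c_j\le\tau_j\le\varepsilon c_j+\mathcal O(\eta^2).\tag{14}$$

Both $q_j$ and $y_j$ are positive because $\eta$ is small. We fix the first and last hot task so that the total idle time between them is $\eta$. All these numbers have polynomial length.

*The energy.* Let $t_j$ be the total idle time between hot tasks $j$ and $j+1$, so that $t_j\ge0$ and $\sum_j t_j=\eta$. By (C4), cutting the cool task out of the time axis leaves a trajectory of length $t_j$ from $\bar x$ to $\bar x$. By Section 3.1, this trajectory consumes at least $E(t_j)$ and never falls below $\tau^{-1}(t_j)$. The set-point is one of its values, so the set-point is at least $\max\{y_j,\tau^{-1}(t_j)\}$.

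Both bounds are attained by inserting the cool task at this temperature into the least trajectory. By (4), the minimum energy between the two hot tasks is therefore

$$\varphi_j(t_j)=E(t_j)+q_jE'(\min\{t_j,\tau_j\}).$$

Put $\psi_j(t)=\varphi_j(t)-q_jE_1-\lambda t$. The minimum energy from the first start onwards is then $R_0+\sum_j\psi_j(t_j)$, where

$$R_0=\Big(N+1+\sum_jq_j\Big)E_1+\lambda\eta$$

is rational.

*Estimates.* For $0\le t\le\tau_j$, Taylor expansion gives

$$\psi_j(t)=\mu\,t\,(\varepsilon c_j-t)+\mathcal O(\eta^3).\tag{15}$$

For $\tau_j<t\le\eta$, we have $\psi_j'(t)=E'(t)-\lambda\ge -qE_2/2\ge\mu\eta$, since $\eta$ is small. Let $\Delta_j(t)$ be the distance from $t$ to $\{0,\varepsilon c_j\}$. We claim that

$$\psi_j(t)\ge\mu\,\Delta_j(t)^2-\mathcal O(\eta^3),\qquad 0\le t\le\eta .\tag{16}$$

There are three cases.

- For $t\le\varepsilon c_j$, the claim follows directly from (15).
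- For $\varepsilon c_j\le t\le\tau_j$, both $\psi_j(t)$ and $\Delta_j(t)^2$ are $\mathcal O(\eta^3)$ by (14) and (15).
- For $t>\tau_j$, we have $\psi_j(t)\ge\mu\eta(t-\tau_j)-\mathcal O(\eta^3)$, while (14) gives $\Delta_j(t)^2\le\eta(t-\tau_j)+\mathcal O(\eta^3)$.

*Conclusion.* If a subset has sum $S$, set $t_j=\varepsilon c_j$ on this subset and $t_j=0$ elsewhere. By (15), $\sum_j\psi_j(t_j)=\mathcal O(N\eta^3)$.

If no such subset exists, round each $t_j$ to the nearer of $0$ and $\varepsilon c_j$. The rounded values sum to an integer multiple of $\varepsilon$ other than $\varepsilon S$. Hence $\sum_j\Delta_j(t_j)\ge\varepsilon$. By (16) and the Cauchy–Schwarz inequality,

$$\sum_j\psi_j(t_j)\ge\mu\varepsilon^2/N-\mathcal O(N\eta^3).$$

Since $N\eta^3=(\varepsilon^2/N)/(N^2S)$, the threshold $R_0+\mu\varepsilon^2/(2N)$ separates the two cases. ∎

**Remark 1.** In these instances, the least energy used before the first task does not depend on the schedule. If a partition exists, the estimates above show that every optimal schedule has $\sum_j\Delta_j(t_j)<\varepsilon$, so its idle times round to a partition. Finding a schedule of minimum total energy is therefore $\mathcal{NP}$-hard as well. The reduction uses numbers of high precision and does not establish strong $\mathcal{NP}$-hardness.

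## 6. Comparison to the state-of-the-art approaches

If every window equals $\{\bar x\}$, then $a_j=s_j$, $b_j=C_j$ and every task is a leader. A heat block is then a run of tasks without idle time. It is supported when one of its tasks meets its propagated release time or deadline. For furnaces, Theorem 4.9 thus contains the block-form theorem of Benedikt et al. (2021). Theorem 4.12 extends their $\mathcal O(n^3)$ bound to arbitrary temperature windows, and it also covers the radiative model, which they replace by the bilinear one. Unlike the bounds for time-indexed methods (Aghelinejad et al., 2019), it does not depend on the horizon.

A method that keeps each task at a constant temperature can be worse than the optimum of (C1)–(C3) by an unbounded factor. Take the furnace of the explanatory example. Fix one task on $[0,1]$ with window $\{1\}$, and a second on $[1,1+L]$ with window $[\mathrm e^{-L},1]$. The first task carries the second, so $J^*=2\ln2+1$. Under (C4), continuity forces the second task to run at temperature 1, and the least energy is $2\ln2+1+L$. This is a worst-case comparison, and we have not measured the savings on production data.

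## 7. Conclusions

For a first-order furnace with load-independent dynamics and a fixed order of tasks, temperature windows destroy the concavity of the energy and the block form of optimal schedules. The optimal temperature profile can still be assembled from rigid blocks, along whose heating and cooling curves the remaining tasks slide. This structure gives an exact algorithm with $\mathcal O(n^3)$ unit-cost steps. The freedom to let the temperature vary during a task matters, since the problem with constant set-points is $\mathcal{NP}$-hard.

Two questions remain open. The first is how well the set-point variant can be approximated. The second is whether a similar block structure exists when the load changes the heating and cooling rates of the furnace.

## References

Aghelinejad, M., Ouazene, Y. and Yalaoui, A. (2019). Complexity analysis of energy-efficient single machine scheduling problems. *Operations Research Perspectives* 6, 100105.

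Bampis, E., Dürr, C., Kacem, F. and Milis, I. (2012). Speed scaling with power down scheduling for agreeable deadlines. *Sustainable Computing: Informatics and Systems* 2(4). arXiv:1111.3398.

Baptiste, P., Chrobak, M. and Dürr, C. (2007). Polynomial time algorithms for minimum energy scheduling. *Proceedings of ESA 2007*, 136–150. arXiv:0908.3505.

Bartusch, M., Möhring, R. H. and Radermacher, F. J. (1988). Scheduling project networks with resource constraints and time windows. *Annals of Operations Research* 16.

Benedikt, O., Alikoç, B., Šůcha, P., Čelikovský, S. and Hanzálek, Z. (2021). A polynomial-time scheduling approach to minimise idle energy consumption: an application to an industrial furnace. *Computers & Operations Research* 128, 105167. arXiv:1910.07501.

Benedikt, O., Šůcha, P. and Hanzálek, Z. (2020). On idle energy consumption minimization in production: industrial example and mathematical model. arXiv:2005.06270.

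Chrobak, M., Dürr, C., Hurand, M. and Robert, J. (2008). Algorithms for temperature-aware task scheduling in microprocessor systems. *Proceedings of AAIM 2008*.

Gerards, M. E. T. and Kuper, J. (2013). Optimal DPM and DVFS for frame-based real-time systems. *ACM Transactions on Architecture and Code Optimization* 9(4).

Gilmore, P. C. and Gomory, R. E. (1964). Sequencing a one state-variable machine: a solvable case of the traveling salesman problem. *Operations Research* 12(5), 655–679.

Karp, R. M. (1972). Reducibility among combinatorial problems. In *Complexity of Computer Computations*, 85–103. Plenum Press.

Lambers, R., Pendavingh, R., Spieksma, F. and Swennenhuis, C. M. F. (2023). Scheduling jobs that change over time. arXiv:2312.09683.

McShane, E. J. (1934). Extension of range of functions. *Bulletin of the American Mathematical Society* 40, 837–842.

Mouzon, G., Yildirim, M. B. and Twomey, J. (2007). Operational methods for minimization of energy consumption of manufacturing equipment. *International Journal of Production Research* 45(18–19).

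Wu, W., Li, M. and Chen, E. (2011). Min-energy scheduling for aligned jobs in accelerate model. *Theoretical Computer Science* 412.
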